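# The Stochastic Estimator Can Speed Up Discretized Pursuit by a Factor Proportional to the Number of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic estimator automaton $SE_{RI}$ of Papadimitriou, Sklira, and Pomportsis is analyzed in stationary P-model environments with $r$ actions and a unique optimal action. We prove an explicit finite-time form of its ϵ-optimality, which holds at resolutions too coarse for the deterministic-estimator scheme $DP_{RI}$. Suppose that the reward probabilities lie in $[1/4,3/4]$, the error probability $\delta$ is small, and the parameters, including the number of initial samples, are tuned to the environment. Then $SE_{RI}$ needs $O(\kappa\,\omega^{-2}\ln(1/\delta))$ samples, where $\omega$ is the gap between the two best actions and $\kappa\in[2,r]$ is an effective number of competitive actions. Every tuning of $DP_{RI}$ needs $\Omega(r\,\omega^{-2}\ln(1/\delta))$ samples. On classes of environments whose competitive actions are well separated from the rest, the bound for $SE_{RI}$ is optimal among all algorithms up to an absolute constant.**

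***Index Terms*—Discretized pursuit, ϵ-optimality, finite-time analysis, learning automata, stochastic estimator.**

## I. Introduction

A learning automaton searches for the best of $r$ actions by sampling them from a probability vector, which it revises as responses arrive. The discretized pursuit scheme $DP_{RI}$ of Oommen and Lanctôt [1] moves this vector toward the action with the largest empirical reward, in steps controlled by a resolution $n$.

Papadimitriou, Sklira, and Pomportsis [2] obtained $SE_{RI}$ by perturbing the empirical rewards at random. In their simulations it is much faster than $DP_{RI}$. Their main theorem asserts ϵ-optimality for a fixed perturbation parameter $\gamma$ and an unspecified large $n$.

Martin and Tilak [3] pointed out a gap in that proof and in related ones: a fixed-time bound on the estimates is used as if it held at all times. They repaired the argument for continuous pursuit with vanishing steps. Zhang *et al.* gave a corrected proof [4] and a finite-time analysis [5] for discretized pursuit, following Rajaraman and Sastry [6]. Later stochastic estimator schemes reuse the proof of [2] (see [7]), and their parameters are chosen by trial and error (see [8]).

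The common strategy of these proofs is to make the steps so small that every action is sampled enough, whatever the estimator does in the meantime. It has two limitations.

a) It treats the perturbation as an error, so it cannot show that the perturbation helps.

b) It samples clearly inferior actions as thoroughly as the closest competitor.

This paper removes the first limitation and reduces the second, without changing the automaton. Theorem 3 gives explicit conditions for correct convergence and an explicit convergence time. For reward probabilities in $[1/4,3/4]$, small $\delta$, and tuned parameters, it has three consequences.

1) $SE_{RI}$ is never slower than $DP_{RI}$ by more than a constant factor, and in some environments it is faster by a factor of order $r$. The comparison is with a lower bound for $DP_{RI}$, so no refinement of the analysis of that scheme can match it.

2) It is optimal up to a constant on the well-separated classes defined in Section IV.

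3) It is always within a factor $O(r^{2/3})$ of the sample complexity of best-action identification, whereas $DP_{RI}$ can lose a factor of order $r$.

Dedicated identification algorithms attain that sample complexity as $\delta\to0$ [9], [10], and we do not claim to improve on them. To our knowledge, no advantage of $SE_{RI}$ over $DP_{RI}$ had been proved before.

The proof couples a quadratic function of the action probabilities with a potential built from the largest stochastic estimate. Expected maxima are standard potentials for perturbed-leader algorithms [11], and we borrow that idea. Deterministic bonuses inversely proportional to the sample count were studied by Cowan and Katehakis [12]. In both settings the leading action is played at once. Here it only gains probability, and the main difficulty is to show that an inferior action cannot gain all of it before its estimate is corrected.

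Section II defines the automaton. Section III proves the main theorem, Section IV derives the comparisons, and Section V concludes.

## II. $SE_{RI}$ Learning Automaton

Action $a_i$ is rewarded with probability $d_i$, independently of the past. For the analysis, label the actions so that $d_1>d_2\ge\dots\ge d_r$, where $r\ge2$. Put
$$\omega_i=d_1-d_i,\qquad \omega=\omega_2,\qquad \omega_{r+1}=\infty .$$
The parameters are integers $n,M\ge1$ and a real $\gamma\ge0$. Let $N=rn$. Action $a_i$ holds $x_i$ of the $N$ units of probability, so $p_i=x_i/N$. It has been selected $G_i$ times and rewarded $H_i$ times. The automaton of [2] is the following.

STEP 0: Sample every action $M$ times and set $x_i=n$.

STEP 1: In iteration $t=0,1,\dots$, draw $a(t)$ from $p$, observe $b(t)\in\{0,1\}$, and revise the counts. If $b(t)=0$, begin the next iteration.

STEP 2: Draw independent $\xi_i$, uniform on $(-1,1)$, and compute
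$$u_i=(H_i+\gamma\xi_i)/G_i. \tag{1}$$
The action with the largest $u_i$ *wins*.

STEP 3: Every other action with $x_i>0$ gives one unit to the winner. If the winner holds all $N$ units, CONVERGE to it. Otherwise begin the next iteration.

Steps 2 and 3 form an *update*. The case $\gamma=0$, with ties broken arbitrarily, is $DP_{RI}$.

An argument $(t)$ denotes the value at the start of iteration $t$. After convergence we let the iterations continue without updates. We regard the responses of each action as drawn in advance, and write $H_i[G]$ for the number of rewards among the first $G$ responses of $a_i$.

## III. Proof of ϵ-Optimality

Fix $\epsilon\in(0,1/10]$, $\delta\in(0,1/2]$, and $k\in\{1,\dots,r\}$ with $d_k>0$. Call $a_2,\dots,a_k$ the *rivals* and $a_{k+1},\dots,a_r$ the *remote* actions. Let
$$\lambda=k\ln(r/\omega)+\ln(1/\delta).$$
We will show that the automaton converges correctly, with probability at least $1-\delta$, under the following conditions, in which $C$ is a large absolute constant:
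$$n\ge C\lambda/\epsilon, \tag{2}$$
$$\max\{M,\;n/r\}\ge C\left(\frac{\gamma}{\omega_{k+1}}+\frac{\lambda}{\omega_{k+1}^2}\right), \tag{3}$$
$$\frac{C\lambda}{\omega}\le\gamma\le\frac{\epsilon^2rn\,\omega}{Ck}\qquad\text{(required only if }k\ge2). \tag{4}$$
Condition (3) is void when $k=r$. These conditions are assumed throughout this section.

Below, $\eta>0$ is a small absolute constant, $O(\eta)$ denotes at most an absolute multiple of $\eta$, and $C$ is chosen after $\eta$. Put
$$z=4\lambda,\qquad g=\gamma/\omega,\qquad \theta=(d_1+d_2)/2,\qquad t_1=\lfloor\eta n\rfloor .$$
Then $re^{-z}\le\delta/64$, $r\lambda\le\epsilon N/C$, and $k/n\le2\epsilon/C$. For $k\ge2$ we also have $g\ge C\lambda/\omega^2$ and $kg\le\epsilon^2N/C$.

We use three standard consequences of Ville's inequality for exponential supermartingales (see [13]). First, suppose that each weight $B_t$ is fixed before $b(t)$ is seen, and let $\beta>0$. With probability at least $1-e^{-z}$, all partial sums satisfy
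$$\sum B_t\,(b(t)-d_{a(t)})\le\frac\beta8\sum B_t^2+\frac z\beta . \tag{5}$$
Second, for $a,c>0$,
$$\Pr\big[\exists G:\ H_i[G]-Gd_i\ge a+cG\big]\le e^{-8ac}, \tag{6}$$
and likewise for $Gd_i-H_i[G]$. Third, let $X_t\in[0,R]$ be adapted with conditional means $\mu_t$, and let $0<\rho\le1$. Each of the following holds for all partial sums with probability at least $1-e^{-z}$:
$$\sum X_t\le(1+\rho)\sum\mu_t+\frac{Rz}\rho,\qquad \sum\mu_t\le(1+\rho)\sum X_t+\frac{2Rz}\rho . \tag{7}$$
Both (5) and (7) are valid for every $z>0$. We take $\rho=1$ unless stated otherwise.

Two auxiliary theorems precede the main one. The first disposes of the remote actions by the classical initial-sampling argument [1], [4].

*Theorem 1:* With probability at least $1-\delta/4$, no remote action wins in an iteration $t\ge t_1$ and, if $k\ge2$, for all $G\ge1$ and all rivals $a_l$,
$$H_1[G]\ge G(d_1-\omega/4)-\eta\gamma,\qquad H_l[G]\le G(d_l+\omega/8)+\eta\gamma . \tag{8}$$

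*Proof:* By (6) and (4), the probability that (8) fails is at most $ke^{-\eta\gamma\omega}\le re^{-z}$.

Suppose $k<r$, and write $m=\max\{M,n/r\}$ and $\omega'=\omega_{k+1}$. We claim that $G_i(t_1)\ge\eta m/4$ for all $i$. This is trivial if $m=M$. Otherwise, $p_i(t)\ge(1-\eta)/r$ for $t\le t_1$, and $m\ge C\lambda$. So (7) gives the claim outside an event of probability $re^{-z}$.

Apply (6) with $a=\eta m\omega'/32$ and $c=\omega'/8$. By (3), outside an event of probability $2re^{-z}$, we have $|H_i[G]/G-d_i|<\omega'/4$ for all $i$ and all $G\ge\eta m/4$. For these $G$, (3) also gives $\gamma/G\le\omega'/4$. From iteration $t_1$ on, every remote action therefore satisfies
$$u_i<d_i+\omega'/2\le d_1-\omega'/2<u_1.$$
The total failure probability is at most $4re^{-z}\le\delta/4$. Q.E.D.

The estimates of the rivals may still be in the wrong order at time $t_1$. The next theorem limits how long a rival can be both likely to be selected and likely to lead with a high estimate. Its essential feature is that the bound has no factor $k$.

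*Theorem 2:* Let $k\ge2$. Given the counts at the start of iteration $t$, let $Q_l(t)$ be the probability that, in a fresh draw of (1), $u_l$ exceeds $\theta$ and is the largest estimate among the rivals. Outside an event of probability $\delta/4$, (8) implies
$$\sum_{t\ge0}\sum_{l=2}^kp_l(t)Q_l(t)\le20g .$$

*Proof:* For a rival $a_l$ and a level $y\ge\theta$, put
$$Z_l(y)=H_l+\gamma-yG_l,\qquad h=y-d_l,\qquad v=y-d_2 .$$
Then $\omega/2\le v\le h\le v+1$, and (8) gives $Z_l(y)\le(1+\eta)\gamma-\frac34G_lh$. Consequently,
$$\Pr[u_l>y]=\frac{Z_l(y)^+}{2\gamma},\qquad\text{and}\qquad Z_l(y)>-1\ \Rightarrow\ G_l\le\frac{2\gamma}h\le4g . \tag{9}$$
Define a function of the counts by
$$V=\int_\theta^\infty\frac{\gamma}{v^2}\,\Pr\Big[\max_{2\le l\le k}u_l>y\Big]\,dy .$$
It satisfies $0\le V\le2g$, and it changes only when a rival is selected.

Suppose that $a_l$ is selected and the response is $b$. Put $\zeta=b-d_l$, and let $F(y)$ be the probability that all other rivals have estimates at most $y$. The value $Z=Z_l(y)$ becomes $Z+\zeta-h$, so by (9),
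$$\Delta V=\int_\theta^\infty\frac{F(y)}{2v^2}\big[(Z+\zeta-h)^+-Z^+\big]\,dy .$$
Checking the four ranges of $Z$ separated by $-1$, $0$, and $1+h$ shows that
$$(Z+\zeta-h)^+-Z^+\le(\zeta-h)\mathbf 1\{Z>0\}+(1+h)\mathbf 1\{-1<Z<1+h\}.$$
Hence
$$\Delta V\le\zeta B-D+W, \tag{10}$$
where, with $J=\{y\ge\theta:-1<Z<1+h\}$,
$$B=\int_\theta^\infty\frac{F\,\mathbf 1\{Z>0\}}{2v^2}\,dy,\qquad D=\int_\theta^\infty\frac{hF\,\mathbf 1\{Z>0\}}{2v^2}\,dy,\qquad W=\int_J\frac{2+v}{2v^2}\,dy .$$

We first bound $W$. By (9), $J$ is empty when $G_l>4g$. If $J$ is nonempty, let $v_0=\inf J-d_2\ge\omega/2$. Since $Z$ has slope $-G_l$ in $y$, the diameter of $J$ is at most $(3+v_0)/G_l$. Thus
$$W\le\frac{(2+v_0)(3+v_0)}{2v_0^2G_l}\le\frac{18}{\omega^2G_l}.$$
Each rival is selected at most once at each value of its count. Over the whole run, therefore,
$$\sum W\le\frac{18k(1+\ln4g)}{\omega^2}\le\frac g8 .$$
For the last inequality, note that $(1+\ln4g)/g$ decreases, so it suffices to take $g=C\lambda/\omega^2$. It then follows for large $C$ from $k\le2\lambda$, $k\ln(1/\omega)\le\lambda$, and $k\ln\lambda=k\ln k+k\ln(\lambda/k)\le2\lambda$.

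Next, $B\le1/\omega$ and $D\ge\omega B/2$, so $B^2\le2D/\omega^2$. Apply (5) with $\beta=2\omega^2$, using weight zero when no rival is selected. This gives
$$\sum\zeta B\le\frac12\sum D+\frac z{2\omega^2}\le\frac12\sum D+\frac g8 .$$
Summing (10) and using $0\le V\le2g$, we obtain $\sum D\le9g/2$.

Finally, on $\{Z>0\}$ the density of $u_l$ is $G_l/(2\gamma)\le1/h\le h/v^2$, by (9). Hence $Q_l\le2D$. The values $Q_l(t)$ of the rivals actually selected thus sum to at most $9g$. By (7), their conditional means sum to at most $18g+2z\le20g$. The two exceptional events have total probability at most $2e^{-z}\le\delta/4$. Q.E.D.

We can now prove the main result.

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $d_1>d_2$, $\epsilon\in(0,1/10]$, $\delta\in(0,1/2]$, and $d_k>0$, and let (2)–(4) hold. Then, with probability at least $1-\delta$, all of the following are true.

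i) $p_j(t)<0.9$ for every $j\ne1$ and every $t$.

ii) $SE_{RI}$ converges to $a_1$ after finitely many iterations.

iii) If $d_r>0$, then $p_1(t)>1-\epsilon$ for every $t\ge16rn/(\epsilon d_r)$.

*Proof:* We work on the events of Theorems 1 and 2 and of seven further applications of (7). Their intersection has probability at least $1-\delta$.

Up to time $t_1$ we have $\sum_i|p_i-1/r|\le2\eta$. Thus i) holds until then, and it holds for the remote actions forever. If $k=1$, then $a_1$ wins every later update. Since $d_1p_1$ is bounded away from zero, updates keep occurring, and at most $N$ of them bring convergence. In that case only the last paragraph of the proof is still needed. Assume $k\ge2$.

Number the updates from iteration $t_1$ on by $s=0,1,\dots$. A superscript $s$ denotes the state after $s$ of these updates. Let $Y$ and $f$ be the total probabilities of the rivals and of the remote actions. Let $K$ be the number of actions with $x_i>0$, and $K'$ the number of remote ones among them.

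*1) Winning probabilities.* Condition on the counts used in an update. Let $q_i$ be the probability that $a_i$ wins, and let $q^-$ be the probability that a rival wins with an estimate at most $\theta$. By (8),
$$u_l-\theta\le\frac{\gamma(\xi_l+\eta)}{G_l},\qquad u_1-\theta\ge\frac\omega4+\frac{\gamma(\xi_1-\eta)}{G_1}. \tag{11}$$
A win by $a_l$ therefore requires $(\xi_l+\eta)/G_l\ge(\xi_1-\eta)/G_1$. Without the two shifts this event has probability $1/2$, and each shift changes the law by $\eta/2$ in total variation. Hence
$$q_l\le1/2+\eta\qquad\text{for every rival.} \tag{12}$$
Let $\Pi=\Pr[u_i\le\theta\text{ for all }i\ne1]$. Then $q^-\le\Pi\Pr[u_1\le\theta]$ and $q_1\ge\Pi\Pr[u_1>\theta]$. By (11), $\Pr[u_1>\theta]$ is at least $(1-\eta)/2$, and it equals one when $G_1\ge8g$. Thus
$$q^-\le(1+3\eta)q_1,\qquad\text{and}\qquad q^-=0\ \text{ if }G_1\ge8g . \tag{13}$$

*2) An energy inequality.* Let $\varphi(x)=\frac12((x-r)^+)^2$ and
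$$E=\frac1N\sum_{l=2}^k\varphi(x_l)\le\frac{NY^2}2 .$$
For a losing rival, $\varphi$ changes by at most $-(x_l-1-r)^+$. A winning rival with $x_l\ge1$ gains $K-1\le r-1$ units, so by convexity $\varphi$ grows by at most $(K-1)(x_l-1)$. For a winning rival with $x_l=0$, $\varphi$ stays zero.

Put $\pi=(x_l-1)^+/N$ if the winner is the rival $a_l$, and $\pi=0$ if no rival wins. Since $k(r+1)/N\le2k/n$, we obtain
$$E^{s+1}-E^s\le K\pi-(Y^s-2k/n)^+ . \tag{14}$$
Split $K\pi=X'+X^++X^-$. Here $X'=K'\pi$, and the remainder $(K-K')\pi\le k\pi$ is assigned to $X^+$ if the winning estimate exceeds $\theta$, and to $X^-$ otherwise.

An update in iteration $t$ uses the counts of time $t+1$, and $(x_l-1)^+/N\le p_l(t+1)$ whichever action wins. So the conditional mean of $X^+$ is at most $k\sum_lp_l(t+1)Q_l(t+1)$. Theorem 2 and (7) give, over the whole run,
$$\sum X^+\le40kg+kz\le41kg . \tag{15}$$

By (12), the conditional mean of $X'$ is at most $(1/2+\eta)K'(1-f^s)$. Remote actions never win, so $K'=N(f^s-f^{s+1})$. The conditional means from update $s$ on therefore sum to at most
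$$(1/2+\eta)N\int_0^{f^s}(1-y)\,dy.$$
Both inequalities in (7), with $\rho=\eta$ and $R=r$, show that all partial sums of $X'$ are within $O(\eta)N$ of the corresponding sums of means. Hence, for every $s$,
$$\sum_{\sigma\ge s}X'_\sigma\le N\psi(f^s)+O(\eta)N,\qquad \psi(f)=\frac f2-\frac{f^2}4\le\frac14 . \tag{16}$$

*3) No rival reaches $0.9$.* Let $\nu$ be the number of updates made with $G_1<8g$. These updates come first. Let $\tau$ be the first $s$ at which some rival has $p_l^s\ge0.9$. At this stage either may be infinite. Consider a finite $s\le\min\{\nu,\tau\}$.

By (13), the conditional mean of $X^-$ before $\tau$ is at most $0.9(1+3\eta)Kq_1$. Also, $Kq_1$ is the conditional mean of $K\mathbf 1\{a_1\text{ wins}\}$, and this variable is at most $x_1^{\sigma+1}-x_1^\sigma+1$ in update $\sigma$. Two applications of (7) with $\rho=\eta$ give
$$\sum_{\sigma<s}X^-_\sigma\le0.91\,(x_1^s-x_1^0+s)+O(\eta)N . \tag{17}$$

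Action $a_1$ is selected at most $8g+1$ times while $G_1<8g$. So (7) gives
$$\sum_{\sigma<s}p_1^\sigma\le16g+2+2z=O(\eta)N.$$
A remote action contributes at most $x_i^0(x_i^0+1)/(2N)$ to $\sum_\sigma f^\sigma$. Therefore
$$E^0+\sum_\sigma f^\sigma\le\frac N2\sum_{i\ne1}(p_i^0)^2+\frac12\le\frac N{2r}+O(\eta)N\le0.91x_1^0+O(\eta)N .$$

Define $\Psi^s=E^s+\sum_{\sigma\ge s}X'_\sigma$. Sum (14), using $Y=1-p_1-f$ and $2k/n\le0.01$. Inserting (15)–(17) and the last two displays gives
$$\Psi^s+0.08\,s\le N/4+0.91\,x_1^s+O(\eta)N . \tag{18}$$

If $p_1^s\le0.15$, then (18) gives $\Psi^s\le0.39N$ for small $\eta$. If $p_1^s>0.15$, then (16) gives
$$\Psi^s/N\le\tfrac12(0.85-f^s)^2+\psi(f^s)+O(\eta).$$
The function $\frac12(0.85-f)^2+\psi(f)$ is convex on $[0,0.85]$ and is below $0.37$ at both endpoints. So again $\Psi^s\le0.39N$.

From update $\nu$ on, $X^-=0$ by (13). By (14) and (15), $\Psi$ can then rise by at most $41kg\le0.01N$ in total. Hence $E^s\le0.4N$ for every $s\le\tau$. A finite $\tau$ would give
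$$E^\tau\ge N(0.9-1/n)^2/2>0.4N.$$
Thus $\tau=\infty$, which proves i). Inequality (18) now also shows that $\nu\le15N$.

*4) Convergence.* Suppose that the automaton never converges. The probability $1-f$ never decreases after $t_1$, and $d_k>0$, so almost surely there are infinitely many updates.

From update $\nu$ on, a rival wins only if $u_l>\theta$, which by (9) requires $G_l\le4g$. A rival that won infinitely often would have $p_l\ge1/N$ in infinitely many iterations. By the conditional Borel–Cantelli lemma it would be selected infinitely often, which contradicts $G_l\le4g$.

Thus $a_1$ wins all but finitely many updates. It gains at least one unit each time, a contradiction. Together with i), this proves ii).

*5) Time.* For $s\ge15N$ the remote actions hold no units, so $Y=1-p_1$ and $X'=X^-=0$. For large $C$ we have $2k/n\le\epsilon/8$ and $41kg\le\epsilon^2N/32$. Then (14) and (15) give, for $15N\le s\le s'$,
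$$\sum_{s\le\sigma<s'}(Y^\sigma-\epsilon/8)^+\le\frac{N(Y^s)^2}2+\frac{\epsilon^2N}{32}. \tag{19}$$
Starting from $15N$, at most $5N/\epsilon$ updates can have $Y^\sigma>\epsilon/4$. Unless the automaton has already converged, there is therefore an $s\in[15N,7N/\epsilon]$ with $Y^s\le\epsilon/4$. For this $s$, the right side of (19) is at most $\epsilon^2N/16$.

Suppose that $Y^{s'}\ge\epsilon$ for some $s'>s$. An update raises $Y$ by at most $1/N$, so the $\lfloor\epsilon N/2\rfloor$ indices before $s'$ have $Y^\sigma\ge\epsilon/2$. The left side of (19) is then at least $\epsilon^2N/8$, which is impossible. Hence $p_1>1-\epsilon$ permanently after $7N/\epsilon$ updates.

Finally, before convergence each iteration contains an update with conditional probability at least $d_r$. If the automaton has not converged by a time $t\ge16N/(\epsilon d_r)$, then (7) shows that it has made at least $8N/\epsilon-z\ge t_1+7N/\epsilon$ updates. This proves iii). Q.E.D.

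For $k=1$ and fixed $\gamma$ and $M$, conditions (2) and (3) hold for all large $n$. Part ii) then gives the ϵ-optimality asserted in [2], in every environment with a unique optimal action. The time after which $p_1>1-\epsilon$ must be allowed to depend on $n$, since one iteration raises $p_1$ by less than $1/n$. The gain in speed comes from the cases $k\ge2$.

## IV. Comparison Results

In this section all $d_i$ lie in $[1/4,3/4]$, and $c$ and $C'$ denote positive absolute constants. Let $T_{SE}$ be the least total number of samples $rM+t$, over all $n,\gamma,M,t$, for which
$$\Pr[\,p_1(t')>0.9\text{ for all }t'\ge t\,]\ge1-\delta .$$
Define $T_{DP}$ in the same way with $\gamma=0$. Each scheme thus uses its best parameters.

As a baseline we need a lower bound for $DP_{RI}$. It follows from a standard change of measure.

*Lemma 1:* If $\gamma=0$, then
$$\Pr[a_1\text{ never wins}]\ge c\,\omega^4\exp\big(-288\,\omega^2(M+n/r)\big).$$

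*Proof:* Let $\Pr'$ refer to the environment in which $d_1$ is replaced by $d'=d_2-\omega/4\ge1/8$. Put $\theta'=d_2-\omega/8$. Sample means form a reverse martingale, so Doob's inequality gives
$$\Pr{}'\big[H_1[G]<\theta'G\text{ for all }G\ge1\big]\ge1-d'/\theta'\ge\omega/8 .$$
The same argument, applied to the penalties of $a_2$, shows that $H_2[G]>\theta'G$ for all $G\ge1$ with probability at least $\omega/8$. The two events are independent. When both occur, $a_1$ never wins, $p_1\le1/r$, and $p_1=0$ after $n$ updates.

Apply (7) twice, with $z'=\ln(256/\omega^2)$ in place of $z$. Outside an event of probability $\omega^2/128$, these $n$ updates take at most $16(n+z')$ iterations, and $a_1$ is selected in at most $32n/r+17z'$ of them.

Let $A$ be the event that $a_1$ never wins and is sampled at most $L=\lfloor M+32n/r+17z'\rfloor$ times in all. Then $\Pr'[A]\ge\omega^2/128$. This event depends on the responses of $a_1$ only through the first $L$ of them. By the Cauchy–Schwarz inequality,
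$$\Pr{}'[A]^2\le\Pr[A]\left(1+\frac{(d_1-d')^2}{d_1(1-d_1)}\right)^L\le\Pr[A]\,e^{9\omega^2L}.$$
Since $\omega^2z'$ is bounded, the claim follows. Q.E.D.

*Theorem 4:* Let all $d_i\in[1/4,3/4]$, $d_1>d_2$, and $\ln(1/\delta)\ge C'r\ln(r/\omega)$. Put
$$\kappa=\min_{2\le k\le r}\Big(k+\frac{r\omega}{\omega_{k+1}}\Big),\qquad \mathcal H=\sum_{i=2}^r\omega_i^{-2}.$$
Then
$$T_{SE}\le C'\,\frac{\kappa}{\omega^2}\ln\frac1\delta,\qquad T_{DP}\ge c\,\frac r{\omega^2}\ln\frac1\delta .$$
Moreover, $\kappa\le r$ and $\kappa/\omega^2\le3r^{2/3}\mathcal H$.

*Proof:* Use the minimizing $k$ and $\epsilon=1/10$ in Theorem 3. Here $\lambda\le2\ln(1/\delta)$. Conditions (2)–(4) hold with
$$\gamma=\frac{C\lambda}\omega,\qquad n=\Big\lceil10C\lambda+\frac{100C^2k\lambda}{r\omega^2}\Big\rceil,\qquad M=1+\Big\lceil\frac{2C^2\lambda}{\omega\,\omega_{k+1}}\Big\rceil .$$
By part iii), the number of samples is at most
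$$rM+640rn=O\Big(\lambda\Big(r+\frac k{\omega^2}+\frac r{\omega\,\omega_{k+1}}\Big)\Big).$$
The term $r$ is dominated by the second term if $k=r$, and by the third otherwise.

For $DP_{RI}$, Lemma 1 forces $M+n/r\ge\ln(c\omega^4/\delta)/(288\omega^2)$. Raising $p_1$ from $1/r$ to $0.9$ takes at least $0.4n$ iterations. Hence $rM+t\ge0.4\,r(M+n/r)$, which gives the lower bound.

The choice $k=r$ shows that $\kappa\le r$. Finally, $\omega^{-2}\le\mathcal H$ and $k\,\omega_{k+1}^{-2}\le\mathcal H$, so $\kappa/\omega^2\le(k+r/\sqrt k)\mathcal H$ for every $2\le k\le r$. Take $k=\lceil r^{2/3}\rceil$. Q.E.D.

We draw four conclusions.

**1) The gain reaches order $r$.** Let $d_1=1/2$, $d_2=1/2-1/(4r)$, and $d_i=1/4$ for $i\ge3$. Then $\kappa\le3$ and $\mathcal H\le2/\omega^2$. For small $\delta$,
$$T_{SE}=O(\mathcal H\ln(1/\delta)),\qquad T_{DP}=\Omega(r\,\mathcal H\ln(1/\delta)).$$
The quantity $\mathcal H\ln(1/\delta)$ is the order of the sample complexity of best-action identification as $\delta\to0$ [9], [10]. By Theorem 4, $T_{SE}$ never exceeds it by more than a factor $O(r^{2/3})$.

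**2) The bound is optimal on well-separated classes.** Fix $2\le k\le r$ and $0<w\le k/(4r)$. Consider all environments in $[1/4,3/4]^r$, under any labeling, with $\omega\ge w$ and $\omega_{k+1}\ge rw/k$. Conditions (2)–(4) remain true when the gaps increase. So, for $\ln(1/\delta)\ge C'r\ln(r/w)$, one tuning identifies the optimal action throughout this class with $O(kw^{-2}\ln(1/\delta))$ samples.

No algorithm with error at most $\delta$ on the class achieves a smaller order. Take one action with reward probability $1/2$, $k-1$ actions with $1/2-w$, and the rest with $1/4$. Raising one of the $k-1$ actions to $1/2+w$ changes the optimal action and stays within the class.

By [9, Lemma 1], the expected number of samples of that action, multiplied by the Kullback–Leibler divergence between its two response laws, is at least $\ln(1/(2.4\delta))$. The divergence is at most $22w^2$. Hence at least $(k-1)\ln(1/(2.4\delta))/(22w^2)$ samples are needed on average.

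**3) A gain of order $r$ does not require tuning $M$.** For fixed $M$, condition (3) can be met through $n/r$. For every $2\le k\le r$, the proof of Theorem 4 then gives the bound
$$rM+O\Big(\Big(k+\frac{r^2\omega}{\omega_{k+1}}\Big)\omega^{-2}\ln\frac1\delta\Big).$$
For small $\delta$, the gain is thus of order $r$ whenever $\omega\le\omega_3/r^2$. This is consistent with the observation in [2] that the advantage grows as the two best actions approach each other.

**4) The required resolution always falls by a factor of order at least $r$.** Fix $M$ and let $\delta$ be small. With $k=r$, Theorem 3 needs only $n=O(\omega^{-2}\ln(1/\delta))$, whereas Lemma 1 shows that $DP_{RI}$ needs $n=\Omega(r\omega^{-2}\ln(1/\delta))$. In the ten-action experiments of [2, Table II], the ratio of the tuned resolutions lies between 16 and 27. Our constants are too large to predict those values.

## V. Conclusion

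We have replaced the qualitative ϵ-optimality theorem for $SE_{RI}$ by explicit conditions on its parameters and an explicit convergence time. For reward probabilities in $[1/4,3/4]$ and small $\delta$, the tuned stochastic estimator can save a factor of order $r$ over every tuning of $DP_{RI}$, and it is order-optimal on well-separated classes. The tuning requires lower bounds on two gaps. We have not shown that the general factor $r^{2/3}$ is best possible, and determining the true factor remains open.

## References

[1] B. J. Oommen and J. K. Lanctôt, "Discretized pursuit learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, pp. 931–938, 1990.

[2] G. I. Papadimitriou, M. Sklira, and A. S. Pomportsis, "A new class of ϵ-optimal learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 34, pp. 246–254, 2004.

[3] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, pp. 795–805, 2012.

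[4] X. Zhang, B. J. Oommen, O.-C. Granmo, and L. Jiao, "A formal proof of the ϵ-optimality of discretized pursuit algorithms," *Appl. Intell.*, vol. 44, 2016.

[5] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, pp. 284–294, 2020.

[6] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, pp. 590–598, 1996.

[7] C. Di, S. Li, X. Ren, Y. Ma, and B. Zhang, "A double competitive strategy based learning automata algorithm," arXiv:1712.00222, 2017.

[8] H. Ge, S. Li, J. Li, and X. Ren, "A parameter-free learning automaton scheme," arXiv:1711.10111, 2017.

[9] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, pp. 1–42, 2016.

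[10] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. Conf. Learning Theory*, 2016.

[11] J. Abernethy, C. Lee, and A. Tewari, "Fighting bandits with a new kind of smoothness," arXiv:1512.04152, 2015.

[12] W. Cowan and M. N. Katehakis, "Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret," arXiv:1505.02865, 2015.

[13] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, vol. 17, pp. 257–317, 2020.
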